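\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\lC}{{\mathsf C}}
\newcommand{\lE}{{\mathsf E}}
\newcommand{\cqfd}{\hfill $\Box$}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Piecewise polynomial and analytic contractions without an empirical central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Markov chain generated by finitely many strict contractions, not necessarily invertible, chosen with constant probabilities. The general empirical central limit theorems for such chains assume some regularity of the invariant distribution function $F$. We show that simple formulas for the maps cannot replace this assumption. We give eight explicit contractions of $\R^{16}$, built from rational constants by sums, products and maxima, with the following property: for every $\varepsilon>0$ and suitable probabilities, $F$ is continuous and the empirical distribution function converges to it more slowly than $n^{-\varepsilon}$. Replacing one constant by a suitable real number makes the convergence arbitrarily slow along a subsequence. For maps of this kind with rational constants, in arbitrary dimension, the validity of the empirical central limit theorem is undecidable. The theorem also fails, with continuous $F$, for four real-analytic contractions of a planar rectangle.
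\end{abstract}

\section{Introduction}

A Markov chain generated by random contractions forgets its starting point exponentially fast, and its Lipschitz observables satisfy the classical limit theorems. The Kolmogorov--Smirnov statistic involves indicator functions, and for these the general results need a further hypothesis. Durieu \cite{Dur13} proved the empirical central limit theorem for maps that contract on average, provided that the distribution function $F$ of the invariant measure has modulus of continuity $O(|\log t|^{-\gamma})$ for some $\gamma>1$. Hypotheses of the same type appear in \cite{WuSha04}, \cite{DedPri07}, \cite{DDV09} and \cite{DDT14}.

In practice the maps are given and the invariant measure is unknown, so one would like a hypothesis on the maps. A general Lipschitz map can hide an arbitrary closed set in its definition, through the distance function. A map given by a finite formula, or an analytic map on a compact rectangle, cannot do so. It is therefore natural to ask whether the empirical central limit theorem always holds for such maps.

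We show that it does not, even for strict contractions with constant probabilities and continuous $F$. For maps built with sums, products and maxima there is no general rate in the Glivenko--Cantelli theorem, and no algorithm can recognize the systems that satisfy the empirical central limit theorem. For real-analytic maps there is no general rate either, already in dimension two.

The main example works as follows. One coordinate stores a stack of signs in its decimal expansion, and the sign of this coordinate is the top of the stack. Contraction pushes each stored sign deeper, but an old sign becomes visible again once all the younger ones have been erased exactly. The difficulty is to erase a sign at an unknown depth $k$. A scan of the decimal places would need about $k$ uninterrupted steps, which is exponentially unlikely. A blind guess of $k$ succeeds with a probability that is summable in $k$. In both cases some signs would stay for ever and hide the past. We guess two thirds of the binary digits of $k$ and treat the other third by a search of length $O(\log k)$. This succeeds with probability of order $k^{-\alpha}$, where $\alpha<1$, so every sign is eventually erased.

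Section \ref{2} fixes the setting and Section \ref{3} defines the eight maps. Section \ref{4} recalls what is known about the empirical process. The results are stated in Section \ref{5} and proved in Section \ref{6}.

\section{Iterated Lipschitz maps}\label{2}

Let $\X$ be $\R^d$ or a closed rectangle in $\R^d$. A \emph{contracting system} is a finite family of maps $T_i:\X\to\X$, with constants $p_i>0$ of sum $1$, such that for some norm and some $\rho<1$,
\begin{equation}\label{contr}
\|T_ix-T_ix'\|\le\rho\|x-x'\|\quad\mbox{for all } i,\ x,\ x'.
\end{equation}
We call the indices $i$ \emph{letters}. Let $(\omega_n)_{n\in\Z}$ be independent letters with law $(p_i)$. The limit
\[
X_n=\lim_{N\to\infty}T_{\omega_n}\circ T_{\omega_{n-1}}\circ\dots\circ T_{\omega_{n-N}}x
\]
does not depend on $x$ and defines a stationary ergodic Markov chain. The law $\nu$ of $X_0$ is the unique invariant probability measure. These systems are a special case of the systems that contract on average studied in \cite{BDEG88}, \cite{Pei93} and \cite{Dur13}. They satisfy all the conditions that \cite{Dur13} imposes on the maps and on the probabilities.

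We say that a map of $\R^d$ is \emph{piecewise polynomial} if its components are obtained from the coordinates and from real constants by finitely many sums, products and maxima. Such a map is continuous and semi-algebraic. Recurrent networks with rectified linear units and multiplicative gates are of this form.

It is well known that piecewise affine maps can store a stack in the digits of a coordinate, simulate a machine, and read the digits of a real constant, see \cite{KCG94} and \cite{SieSon95}. Scaled homogeneous simulations were used in \cite{BBKPT01} to prove that stability is undecidable. We borrow these devices. The usual way of popping such a stack expands distances, so it is not available under \eqref{contr}.

\section{Eight piecewise polynomial maps}\label{3}

Put
\[
[x]_c=\max(-c,\min(x,c)),\qquad L(x,c)=2[x]_{2c}-[x]_{4c}.
\]
The maps depend on an integer $\kappa\ge1$ and on a set $S$ of positive integers, through the constants
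\[
\beta=10^{-\kappa},\qquad \vartheta=\sum_{m\in S}10^{-m}.
\]
A state has ten \emph{linear registers} $y,z,z',a,b,s,h,h',q,f$ and six \emph{multipliers} $w,r,u_1,u_2,v_1,v_2$. We denote by $\iota(y)$ the state with first register $y$, with
\[
s=h=1,\quad q=\vartheta,\quad w=u_1=u_2=v_1=\beta,\quad v_2=\beta/10,\quad r=\beta^7,
\]
and with all other registers equal to $0$. The letters are the four \emph{digits} $0,1,2,3$, the letter $\lC$, and the three \emph{terminal letters} $\lE,+,-$.

Each map $\widetilde T_i$ first projects the state, coordinate by coordinate, onto the box $[-1,1]^{10}\times[0,\beta]^6$. It then performs the following assignments in the order written.

\medskip\noindent\emph{A digit $i$.}
\begin{enumerate}
\item $r\leftarrow r^2$, \ $w\leftarrow w^8r^i$.
\item Do the following twice. With $v_+=\max(v_1,v_2)$, $v_-=\min(v_1,v_2)$ and $c=L(zv_+,av_-)$,
\begin{equation}\label{fold}
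\begin{gathered}
z\leftarrow c+[zv_-]_{|zv_+-c|},\qquad a\leftarrow av_-,\\
(u_1,u_2,v_1,v_2)\leftarrow(v_1,v_2,u_1v_1,u_2v_2).
\end{gathered}
\end{equation}
\item $h\leftarrow h/2$, \ $h'\leftarrow2\min(h',s-h')$.
\item If $i=0$: $f\leftarrow\max(0,\min(s,20q-s))$, \ $q\leftarrow10q-f$. If $i\ne0$: $f,q\leftarrow0$.
\item Multiply the linear registers by $\beta$.
\end{enumerate}

\noindent\emph{The letter $\lC$.}
\begin{enumerate}
\item $a\leftarrow sw$, \ $z\leftarrow L(y,a)-L(y,ar)$, \ $z'\leftarrow z$.
\item $b\leftarrow\max(0,\min(f,a,2a-4|y|))$.
\item $(u_1,u_2,v_1,v_2)\leftarrow\beta\,(v_1,v_2,u_2,u_1)$, \ $h'\leftarrow h$, \ $h,w,r\leftarrow0$.
\item Multiply the linear registers by $\beta$.
\end{enumerate}

\noindent\emph{A terminal letter.} With $e=\max(0,2h'-s)$, the new state is $\iota(\beta y')$, where
\[
y'=y+\bigl[\,z-[2z]_a-z'\,\bigr]_e\ \mbox{ for }\lE,\qquad y'=y\pm\min(b,e)\ \mbox{ for }\pm .
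\]

Finally, let $\Lambda$ be the linear map of $\R^{16}$ that adds the first coordinate to each of the others, and set $T_i=\Lambda\widetilde T_i\Lambda^{-1}$. This change of coordinates only serves to make the distribution function continuous. The maps $T_i$ are piecewise polynomial.

\begin{lemma}\label{lip}
There is an absolute constant $C$ such that each $T_i$ is $C\beta$-Lipschitz for the Euclidean norm.
\end{lemma}

We fix $\kappa$ with $C\beta\le1/2$. Let $\phi_0=0,\phi_1=1,\phi_2=1,\dots$ be the Fibonacci numbers, and put
\[
\Gamma=25/4,\qquad K_m=\kappa\,8^m .
\]
The square of the golden ratio exceeds $2$ and its fourth power is less than $8$. We can therefore fix $m_0$ such that, for all $m\ge m_0$,
\begin{equation}\label{m0}
7\kappa2^m\le\phi_{2m+2},\qquad 3\phi_{2m+2}\phi_{2m+3}\le8^m,\qquad 10^5\,\Gamma^m\le8^m .
\end{equation}
We always assume $S\subset\{m_0,m_0+1,\dots\}$. The probabilities depend on a number $\delta\in(0,1/4000]$:
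\begin{equation}\label{prob}
p_0=p_1=p_2=p_3=\frac15,\quad p_\lC=\frac1{10},\quad p_\lE=\frac{1-\delta}{10},\quad p_+=p_-=\frac\delta{20}.
\end{equation}

A \emph{tape} is an empty, finite or infinite sum $y=\sum_j\epsilon_j10^{-k_j}$, with $\epsilon_j=\pm1$ and integers $K_{m_0}\le k_1<k_2<\cdots$. This representation is unique, the set of tapes is compact, and convergence of tapes is convergence of each decimal place. The terms of the sum are called \emph{marks}, and $k_j$ is the \emph{depth} of the $j$-th mark. The first mark is \emph{on top}, and its sign is the sign of $y$. We write $k(y)=k_1$ and $k(0)=\infty$.

A \emph{round} is a word whose last letter, and no other, is terminal. The next lemma is all that we shall need to know about the formulas.

\begin{lemma}\label{round}
Let $y$ be a tape. Apply to $\iota(y)$ the maps $\widetilde T_i$ of a round of length $\ell$, read from left to right. The result is $\iota(\beta^\ell y')$, where $y'=y$ except in the following two cases, in which $j_1,\dots,j_m$ are arbitrary digits.
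\begin{enumerate}
\item \emph{Erasing.} $K_m\le k(y)<K_{m+1}$ and the round is $i_1\dots i_m\lC j_1\dots j_m\lE$, where $i_1\dots i_m$ is the expansion in base $4$ of $\lfloor (k(y)-K_m)/(7\kappa2^m)\rfloor$. Then
\[
y'=10^{-\sigma}\bigl(y-\epsilon_110^{-k(y)}\bigr)
\]
for an integer $\sigma\in[0,K_m]$ that depends only on $k(y)$.
\item \emph{Writing at level $m$.} $m\in S$, $k(y)>K_m$ and the round is $0^m\lC j_1\dots j_m\pm$. Then $y'=y\pm10^{-K_m}$.
\end{enumerate}
After $j<\ell$ letters, the first register equals $\beta^jy$, and every register has the form $\alpha y+\alpha'$ with $\alpha\ge0$ rational and $\alpha'\in\mathbb Q(\vartheta)$.
\end{lemma}

\section{Empirical processes}\label{4}

For $t\in\R^d$ let $F(t)=\nu((-\infty,t])$, and set
\[
F_n(t)=\frac1n\sum_{i=0}^{n-1}1_{(-\infty,t]}(X_i),\qquad U_n(t)=\sqrt n\,(F_n(t)-F(t)).
\]
By ergodicity, $\sup_t|F_n(t)-F(t)|\to0$ almost surely. We say that the \emph{empirical CLT} holds if $U_n$ converges in distribution in $\ell^\infty(\R^d)$ to a tight Gaussian process. Whenever we prove that it fails, we prove that $(U_n(t))_n$ is not tight for one value of $t$. The choice of topology plays no role in these statements.

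By Theorem 3 of \cite{Dur13}, the empirical CLT holds for a contracting system if the modulus of continuity of $F$ satisfies
\begin{equation}\label{mod}
w_F(t)=O(|\log t|^{-\gamma})\mbox{ as }t\to0,\quad\mbox{for some }\gamma>1.
\end{equation}
For some classes of invertible maps, \eqref{mod} is automatic. The function $F$ is H\"older continuous for contractions of an interval that are $C^1$ diffeomorphisms onto their images and have no common fixed point \cite[Theorem 1.3]{GKM22}. It is also H\"older continuous for irreducible self-similar measures on $\R^d$ \cite[Proposition 4.2]{BHZ25}.

In the opposite direction, arbitrary measurable observables can behave very badly. There is no general rate in the ergodic theorem \cite{Kre78}. In an aperiodic ergodic system, the normalized sums of a generic indicator function have every law as a limit point \cite{DurVol10}. The theorems below show that such behavior occurs for the indicator of a half-space, under piecewise polynomial or analytic contractions.

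\section{Main results}\label{5}

Let $t_*=(0,2,\dots,2)\in\R^{16}$. For the system of Section \ref{3}, the event $X_n\le t_*$ just says that the first coordinate of $X_n$ is not positive.

\begin{theorem}\label{main}
Consider the eight piecewise polynomial $\frac12$-Lipschitz maps of Section \ref{3}, with $S\subset\{m_0,m_0+1,\dots\}$ and the probabilities \eqref{prob}, where $0<\delta\le1/4000$.
\begin{enumerate}
\item The empirical CLT holds if and only if $S$ is finite. If $S$ is infinite, then $F$ is continuous.
\item If $S=\{m_0,m_0+1,\dots\}$, in which case all the constants in the maps are rational, then
\[
n^{2000\,\delta}\,|F_n(t_*)-F(t_*)|\longrightarrow\infty\quad\mbox{in probability.}
\]
\item For every sequence of positive numbers $\varepsilon_n\to0$, there is an infinite set $S$ such that $|F_n(t_*)-F(t_*)|/\varepsilon_n\to\infty$ in probability along a subsequence.
\end{enumerate}
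\end{theorem}

The next result shows that no effective list of sufficient conditions on the maps can cover all the cases in which the empirical CLT holds.

\begin{theorem}\label{undec}
Consider the systems of eight piecewise polynomial $\frac12$-Lipschitz maps of $\R^d$, with $d$ arbitrary, given by formulas with rational constants and by positive rational probabilities. Neither the set of those that satisfy the empirical CLT nor the set of those that do not is recursively enumerable. In particular, no algorithm decides whether the empirical CLT holds.
\end{theorem}

We now turn to analytic maps. Define
\begin{gather*}
A_0(y,z)=\Bigl(\frac{y+1}2,0\Bigr),\qquad A_1(y,z)=\Bigl(\frac y2,\frac{z+1}2\Bigr),\\
A_2(y,z)=\Bigl(\frac y2,\frac{z-1}2\Bigr),\qquad A_3(y,z)=\Bigl(\frac y2,\frac{yz}2\Bigr),
\end{gather*}
with probabilities $\frac12,\frac16,\frac16,\frac16$. Let $\mathcal E$ be the Banach space of entire functions $g(y)=\sum c_ky^k$ with real coefficients and $\|g\|=\sum k!\,|c_k|<\infty$. For $g\in\mathcal E$, put $H_g(y,z)=(y,z-g(y))$.

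\begin{theorem}\label{analytic}
If $\|g\|<1$, the four entire maps $H_gA_iH_g^{-1}$ form a contracting system on $[0,1]\times[-4,4]$. Let $a_n>0$ satisfy $a_n/\sqrt n\to\infty$ and $a_n/n\to0$. For all $g$ in a dense $G_\delta$ subset of the open unit ball of $\mathcal E$, the function $F$ is continuous, and every probability law on $\R$ is the limit in distribution of a subsequence of
\[
\frac n{a_n}\bigl(F_n(1,0)-F(1,0)\bigr).
\]
\end{theorem}

Both constructions use maps that reset some coordinates, so they say nothing about invertible maps. The first one uses both products and maxima, and the second one uses a transcendental function. We do not know whether the empirical CLT can fail for piecewise affine contractions, or for polynomial contractions of a rectangle.

\section{Proofs}\label{6}

\subsection{The action of a round}

\noindent{\em Proof of Lemma \ref{lip}.~}
The projection on the box is $1$-Lipschitz. On the box, each new linear register is either a constant or $\beta$ times a piecewise polynomial function that involves neither $\beta$ nor $\vartheta$. Such a function is Lipschitz on $[-1,1]^{10}\times[0,1]^6$. Each new multiplier is a constant, or $\beta$ times a multiplier, or a fixed monomial of degree at least two in variables that lie in $[0,\beta]$. Hence $\widetilde T_i$ is $O(\beta)$-Lipschitz, and so is $T_i$.
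\cqfd

\medskip
\noindent{\em Proof of Lemma \ref{round}.~}
For fixed multipliers, the assignments to the linear registers and the formulas for $y'$ are positively homogeneous of degree one. As long as the projection is inactive, we may therefore omit the multiplications of the linear registers by $\beta$, keep $s=1$, and restore the factor $\beta^\ell$ at the end.

We also write $k(10^{-K})=K$. A nonzero tape $x$ satisfies $\frac89\le10^{k(x)}|x|\le\frac{10}9$. So, for every tape $x$ and every power of ten $c$,
\begin{equation}\label{L}
L(x,c)=x\ \mbox{ if }k(x)\ge k(c),\qquad L(x,c)=0\ \mbox{ if }k(x)<k(c).
\end{equation}
Suppose that $z$ is a tape and that $a,v_1,v_2$ are powers of ten, all at most $1$. By \eqref{L}, the step \eqref{fold} acts as follows:
\begin{equation}\label{fold2}
z\leftarrow zv_+\ \mbox{ if }k(zv_+)\ge k(av_-),\qquad z\leftarrow zv_-\ \mbox{ otherwise.}
\end{equation}
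It also preserves $z=0$, whatever the value of $a\ge0$. By induction along any round, the multipliers, $a$ and $b$ are zero or powers of ten, while $z$ and $z'$ are zero or $y$ times a power of ten, and $a=0$ occurs only with $z=0$. Together with the values of $h,h',q,f$ computed next, this shows that the state stays in the box. It also proves the last assertion of the lemma.

After $m$ initial digits, $h=2^{-m}$ and $h'=0$. The first $\lC$ sets $h'=2^{-m}$ and $h=0$. The following digits double $h'$ until it equals $1$, and then send it to $0$. A second $\lC$ also sends it to $0$. Thus $e=1$ if the terminal letter is preceded by exactly $i_1\dots i_m\lC j_1\dots j_m$ for some $m\ge0$ and some digits, and $e=0$ otherwise. When $e=0$ we have $y'=y$.

As long as only $m$ zeros have been read among the digits, $f=1_S(m)$ and $q=\sum_{j\in S,\,j>m}10^{m-j}$. After a nonzero digit, $f=q=0$.

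Now consider a round with $e=1$. After $i_1\dots i_m$, an induction gives
\[
k(r)=7\kappa2^m,\qquad k(w)=K_m+7\kappa2^m\sum_{l=1}^mi_l4^{m-l}.
\]
As the digits vary, the $4^m$ intervals $[k(w),k(wr))$ partition $[K_m,K_{m+1})$. The letter $\lC$ sets $a=w$. If $k(y)>k(a)$, then $|y|\le a/9$ and $b=af$. Otherwise $|y|\ge8a/9$ and $b=0$. This proves the lemma for the terminal letters $\pm$.

By \eqref{L}, the letter $\lC$ sets $z=z'=y$ if $k(y)\in[k(w),k(wr))$, and $z=z'=0$ otherwise. In the second case the letter $\lE$ gives $y'=y$. The first case is the erasing case. There $m\ge m_0$, and by \eqref{m0} the offset $o=k(z)-k(a)$ satisfies $0\le o<\phi_{2m+2}$.

We follow the pair $(\log_{10}(u_1/u_2),\log_{10}(v_1/v_2))$. It starts at $(0,1)$, and each step \eqref{fold} maps $(x,x')$ to $(x',x+x')$. Before $\lC$ it equals $(\phi_{2m},\phi_{2m+1})$, and after $\lC$ it equals $(\phi_{2m+1},-\phi_{2m})$. Next, $\pm(\phi_{j+1},-\phi_j)$ is mapped to $\mp(\phi_j,-\phi_{j-1})$. So the $2m$ steps that follow $\lC$ use
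\[
v_-/v_+=10^{-\phi_j},\qquad j=2m,2m-1,\dots,1 .
\]
By \eqref{fold2}, the step with index $j$ replaces $o$ by $o-\phi_j$ if $o\ge\phi_j$, and leaves it unchanged otherwise. If $0\le o<\phi_{j+2}$ before this step, then $0\le o<\phi_{j+1}$ after it. At the end $o=0$, and $z=10^{-\sigma}y$ with $\sigma\ge0$ determined by $k(y)$. Then $[2z]_a=\epsilon_1a$ is the top mark of $z$, and $y'=z-\epsilon_1a$ as claimed.

It remains to bound $\sigma$. Just after $\lC$, the four numbers $k(u_l),k(v_l)$ are at most $3\kappa\phi_{2m+2}$. After $i$ further steps, $k(v_l)\le3\kappa\phi_{2m+2}\phi_{i+2}$. Summing over $0\le i<2m$ and using \eqref{m0}, we get $\sigma\le3\kappa\phi_{2m+2}\phi_{2m+3}\le K_m$.
\cqfd

\subsection{Lifetimes of marks}

In this subsection the rounds are independent, with the law given by \eqref{prob}. The length $\ell$ of a round is geometric, with $\E\ell=10$ and $\E\ell^2=190$. Put
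\[
\mu_m=\frac{1-\delta}{100}\,\Gamma^{-m},\qquad\lambda_m=\frac\delta{100}\,\Gamma^{-m}.
\]
By Lemma \ref{round}, a round erases a top mark of depth in $[K_m,K_{m+1})$ with probability $\mu_m$. If $j\in S$ and $k(y)>K_j$, it writes at level $j$ with probability $\lambda_j$, and the new sign is uniform. In every round, all the surviving marks are shifted deeper by the same amount. This shift is $\kappa\ell+\sigma$ if the round erases, and $\kappa\ell$ otherwise.

Let $\theta=1+1000\,\delta\le5/4$, and set
\[
N(m)=\#(S\cap[1,m]),\qquad G_m=10^5\,\Gamma^m\theta^{N(m)} .
\]
Define $G$ on $[K_{m_0},\infty)$ by $G(K_m)=G_m$, with $\log G(k)$ affine in $\log k$ between these points. Since $1\le G_{m+1}/G_m\le8$, the function $G(k)$ is nondecreasing and $G(k)/k$ is nonincreasing.

\begin{lemma}\label{life}
Start with a mark on top at depth $k$. Let $D$ be the number of rounds up to and including the one that erases it, and let $A$ be the total shift in these rounds. The law of $(A,D)$ depends only on $k$, and
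\[
\|A\|_2\le4k,\qquad\|D\|_2\le G(k).
\]
\end{lemma}

\noindent{\em Proof.~}
The rules of Lemma \ref{round} look only at the depth of the top mark, which gives the first assertion. Let $A_n$ and $D_n$ be the contributions of the first $\min(D,n)$ rounds. We prove the two bounds for $A_n$ and $D_n$ together, for all $k$, by induction on $n$. The case $n=0$ is trivial, and the lemma then follows by monotone convergence.

Let $(Z,\Phi)$ be either $(A,\,k\mapsto4k)$ or $(D,G)$. In both cases $\Phi$ is nondecreasing and $\Phi(k+x)\le\Phi(k)(1+x/k)$ for $x\ge0$. Let $K_m\le k<K_{m+1}$. We condition on the first round, and we denote by $\ell$ its length and by $\zeta$ its contribution to $Z$. Note that $\kappa(2j+2)\le K_j$ for all $j\ge1$.

(a) If the round erases, then $Z_n=\zeta\le\Phi(k)/2$.

(b) If it neither erases nor writes, the conditional $L^2$ norm of $Z_n$ is at most
\[
\zeta+\Phi(k+\kappa\ell)\le\Phi(k)(1+\eta),\qquad\eta=2\ell\cdot10^{-5}\,\Gamma^{-m},
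\]
by the induction hypothesis and the last inequality of \eqref{m0}. These rounds contribute at most $41\cdot10^{-5}\Gamma^{-m}\le\mu_m/4$ to $\E(2\eta+\eta^2)$.

(c) Suppose that it writes at level $j\in S$. Then $j\le m$, and after the round the new mark has depth at most $2K_j$. Until this mark is erased or the horizon $n$ is reached, the following rounds make a contribution to $Z_n$ of norm at most $2\Phi(K_j)$, and a total shift $A'$ of norm at most $8K_j$. Once it is erased, the original mark is on top again, at depth $k+\kappa\ell+A'$. By the strong Markov property and Minkowski's inequality, the conditional norm of $Z_n$ is at most
\[
\zeta+2\Phi(K_j)+\Phi(k)\Bigl(1+\frac{9K_j}k\Bigr)\le\Phi(k)(1+\eta),\qquad\eta=12\,\frac{\Phi(K_j)}{\Phi(K_m)}\le12 .
\]
Here we used $\zeta\le\Phi(K_j)$ and $K_j/k\le\Phi(K_j)/\Phi(k)$. The sequence $\lambda_j\Phi(K_j)$ is nondecreasing, and it gains a factor at least $\theta$ at each $j\in S$; for $Z=A$ this holds because $8/\Gamma>5/4$. So these rounds contribute to $\E(2\eta+\eta^2)$ at most
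\[
168\sum_{j\in S,\,j\le m}\lambda_j\frac{\Phi(K_j)}{\Phi(K_m)}\le168\,\lambda_m\frac\theta{\theta-1}\le\frac{\mu_m}2 .
\]

Adding the three cases, $\E Z_n^2/\Phi(k)^2\le\mu_m/4+(1-\mu_m)+\mu_m/4+\mu_m/2=1$.
\cqfd

\medskip
Let $D^{(j)}$ be the number of rounds that elapse after a mark is written at level $j$, until it is erased. Each time this mark is on top, the next round erases it with conditional probability at most $\mu_j$. Hence
\begin{equation}\label{Dj}
\mu_j^{-1}\le\E D^{(j)}\le\|D^{(j)}\|_2\le2G_j .
\end{equation}
In particular, with a constant $C$ that depends only on $\delta$,
\begin{equation}\label{sums}
\sum_{j\in S,\,j\le m}\lambda_j\E D^{(j)}\le C\theta^{N(m)},\qquad
\sum_{j\in S,\,j\le m}\lambda_j\|D^{(j)}\|_2^2\le C\Gamma^m\theta^{2N(m)} .
\end{equation}

\subsection{The stationary chain}

Let $\dots<\tau_{-1}<\tau_0\le0<\tau_1<\cdots$ be the times at which $\omega_n$ is terminal. Round $i$ consists of the letters with times in $(\tau_{i-1},\tau_i]$. The stationary chain is the limit of the chains started from $\Lambda\iota(0)$ at time $\tau_{-N}$. Therefore $X_{\tau_i}=\Lambda\iota(y_i)$, where the $y_i$ are tapes that evolve by the rules of Lemma \ref{round}. The first coordinate $Y_n$ of $X_n$ satisfies
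\begin{equation}\label{Y}
Y_n=\beta^{\,n-\tau_i}y_i\qquad(\tau_i\le n<\tau_{i+1}).
\end{equation}
Depths increase in every round, so each mark of $y_i$ was written in some round $i'\le i$.

Let $\mathcal G$ be the $\sigma$-field generated by the letters, with $+$ and $-$ identified. The rounds in which marks are written and erased, and all the depths, are $\mathcal G$-measurable, since this holds for the approximating chains. Given $\mathcal G$, the signs of the marks are independent and uniform.

Let $\P^0$ be the law under which all the rounds are independent and identically distributed. The true law $\P$ of the sequence of rounds has density $(\tau_1-\tau_0)/10$ with respect to $\P^0$. So an event about the rounds that is $\P^0$-null is $\P$-null, and events whose $\P^0$-probability tends to $0$ have $\P$-probability tending to $0$. Under $\P^0$, the sequence $(y_i)$ is a stationary Markov chain.

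\begin{lemma}\label{cont}
If $S$ is infinite, then $F$ is continuous and, almost surely,
\[
F_n(t_*)-F(t_*)=-\frac1{2n}\sum_{i=0}^{n-1}\sgn Y_i .
\]
\end{lemma}

\noindent{\em Proof.~}
By \eqref{Dj}, the mean return time of $(y_i)$ to $0$ is at least $\sum_{j\in S}\lambda_j/\mu_j=\infty$. By Kac's lemma, $\P^0(y_0=0)=0$. By Lemma \ref{life}, the chain reaches $0$ almost surely from any tape with finitely many marks. Hence $y_0$ has almost surely infinitely many marks. Their signs are independent and uniform given $\mathcal G$, so the law of $y_0$ has no atom and the law of $Y_0$ is symmetric.

By the last assertion of Lemma \ref{round} and the definition of $\Lambda$, each coordinate of $X_0$ equals $\alpha y_0+\alpha'$, where $\alpha>0$ and $(\alpha,\alpha')$ takes countably many values. So the marginals of $\nu$ have no atom, and $F$ is continuous. All the coordinates are less than $2$, so $F(t_*)=\P(Y_0\le0)=1/2$, and the formula follows.
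\cqfd

\begin{lemma}\label{fluct}
Let $S$ be infinite. If $m\to\infty$ in $S$ and $n\ge\Gamma^m\theta^{3N(m)}$, then, uniformly in $n$,
\[
\P\Bigl(\Bigl|\sum_{i=0}^{n-1}\sgn Y_i\Bigr|\ge\Gamma^m\Bigr)\longrightarrow1 .
\]
\end{lemma}

\noindent{\em Proof.~}
Put $J=N(m)$, which tends to infinity, and $M=\lfloor n/50\rfloor$. Call an index $i$ \emph{clear} if $k(y_i)>K_m$. We first work under $\P^0$.

Suppose that no index in $[1,M+1]$ is clear. Among the marks of $y_1$ of depth at most $K_m$, consider the deepest. Erasing it would produce a clear index, so it is still present in $y_{M+1}$. It was written at some level $j<m$, in a round $1-i$ with $i\ge0$. By \eqref{sums}, this event has probability at most
\[
\sum_{j\in S,\,j<m}\lambda_j\sum_{i\ge0}\P^0(D^{(j)}>M+i)\le\frac1M\sum_{j\in S,\,j<m}\lambda_j\|D^{(j)}\|_2^2=O(\theta^{-J}).
\]

Starting from a clear index, define a \emph{trial} as follows: run one round and, if it writes at a level $j\le m$, continue until the new mark is erased. A trial always ends at a clear index. It writes at level $m$ in its first round with probability $\lambda_m$, and we then call it a success. By \eqref{sums}, its mean duration is $O(\theta^J)$. We run successive trials from the first clear index $i\ge1$. By Wald's identity, the mean number of rounds needed to complete $J$ successes is $O(J\theta^J/\lambda_m)=o(M)$. So, with probability tending to $1$, these successes are completed by round $2M+1$. By the law of large numbers, $\tau_{2M+2}-\tau_0<n$ with probability tending to $1$.

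Consider the $J$ marks written in the first rounds of these successes. The numbers of indices $i$ at which they are on top of $y_i$ are independent. Each of these numbers is less than $\Gamma^m$ with probability at most $\Gamma^m\mu_m\le1/100$. Hence, with probability tending to $1$, at least $J/2$ of them are at least $\Gamma^m$.

These conclusions also hold under $\P$. By \eqref{Y}, $\sum_{i<n}\sgn Y_i$ is a linear combination of the signs of the marks, with $\mathcal G$-measurable coefficients. The coefficient of a mark is the time that it spends on top during $[0,n)$. With probability tending to $1$, at least $J'=\lceil J/2\rceil$ coefficients are at least $\Gamma^m$. Erd\H os \cite{Erd45} proved that a sum of $J'$ independent uniform signs, with coefficients at least $1$, falls in a given open interval of length $2$ with probability at most $2^{-J'}\binom{J'}{\lfloor J'/2\rfloor}=O(J^{-1/2})$. We apply this after dividing by $\Gamma^m$, conditionally on $\mathcal G$ and on the other signs.
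\cqfd

\medskip
\noindent{\em Proof of Theorem \ref{main}.~}
Let $S$ be infinite. By Lemmas \ref{cont} and \ref{fluct}, $F$ is continuous and
\begin{equation}\label{low}
\P\Bigl(|F_n(t_*)-F(t_*)|\ge\frac{\Gamma^m}{2n}\Bigr)\to1\quad\mbox{if }m\to\infty\mbox{ in }S\mbox{ and }n\ge\Gamma^m\theta^{3N(m)} .
\end{equation}
For $n=\lceil(\Gamma\theta^3)^m\rceil$ we have $\Gamma^m/\sqrt n\to\infty$, because $\theta^3<\Gamma$. So $(U_n(t_*))_n$ is not tight.

For the second assertion, given $n$, let $m$ be the largest integer with $(\Gamma\theta^3)^m\le n$. Then $\Gamma^m/n\ge\Gamma^{-1}n^{-\varepsilon}$, where $\varepsilon=3\log\theta/\log(\Gamma\theta^3)<2000\,\delta$, and \eqref{low} applies.

For the third assertion, choose $m_0\le m_1<m_2<\cdots$ so that $n_j=\lceil\Gamma^{m_j}\theta^{3j}\rceil$ satisfies $\varepsilon_{n_j}\le\theta^{-3j}/j$. Take $S=\{m_j:j\ge1\}$, so that $N(m_j)=j$, and apply \eqref{low} along $(n_j)$.

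Finally, let $S$ be finite. From $x_*=\Lambda\iota(0)$, the number of rounds needed to return to $x_*$ is $1$, or $1+D^{(j)}$ for some $j\in S$. It is a square integrable stopping time by \eqref{Dj}. By Wald's identities, the return time $\tau$, counted in letters, is also square integrable. Let $\xi(B)$ be the number of visits to a set $B$ during one cycle from $x_*$ to $x_*$. By uniqueness, $\nu(B)=\E\xi(B)/\E\tau$. The stationary trajectory thus splits into independent cycles, and the lengths of the two incomplete cycles at the ends of $[0,n)$ are bounded in probability.

The measure $Q(B)=\E(\tau\xi(B))$ is finite and dominates $\nu$. If $B\subset(-\infty,t]\subset B'$, then
\[
\xi(B)-\tau\nu(B')\le\xi((-\infty,t])-\tau F(t)\le\xi(B')-\tau\nu(B).
\]
Since $\xi\le\tau$, the $L^2$ distance between the two bounds is $O(Q(B'\setminus B)^{1/2})$. Take for $B$ and $B'$ products of open or closed half-lines, cut at quantiles of the marginals of $Q$. This covers the class of variables $\xi((-\infty,t])-\tau F(t)$ by $O(\varepsilon^{-2d})$ brackets of size $\varepsilon$ in $L^2$. By Ossiander's theorem \cite{Oss87}, a class whose $L^2$ bracketing numbers satisfy $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon<\infty$ is Donsker for independent observations. For a Donsker class, the convergence persists for a random sample size $R_n$ such that $R_n/n$ tends in probability to a positive constant \cite[Theorem 3.5.1]{VW96}. We apply this to the cycles, with $R_n$ the number of complete cycles in $[0,n)$, and obtain the empirical CLT.
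\cqfd

\medskip
\noindent{\em Proof of Theorem \ref{undec}.~}
The set of two-counter machines that never halt, when started with empty counters, is not recursively enumerable \cite{Min67}. Take such a machine, let its halting state loop, and choose a set of distinguished states.

Add to the system one linear register for each counter, holding $2^{-c}s$ when the counter equals $c$. Add also one linear register for each state, holding $s$ for the current state and $0$ for the others. For a counter register $x$, the quantity $\max(0,2x-s)$ equals $s$ if the counter is empty and $0$ otherwise. Boolean operations on such flags are given by $\min$, $\max$ and $x\mapsto s-x$. Counters are changed by halving or doubling, and a value in $[0,s]$ is selected by taking its minimum with a flag. One step of the machine is therefore a homogeneous piecewise linear assignment with rational constants.

Let the digit $0$ perform one step of the machine, and let the terminal letters restore its initial configuration. Take $\vartheta=\sum_{m\ge m_0}10^{-m}$. In the formula for $b$, replace $f$ by the minimum of $f$ and the sum of the registers of the distinguished states. Lemma \ref{lip} holds with a constant that is computable from the machine, so $\kappa$ and $m_0$ are computable. Lemma \ref{round} holds with
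\[
S=\{m\ge m_0:\mbox{ the state after $m$ steps is distinguished}\},
\]
and hence so does the proof of Theorem \ref{main}. With $\delta=1/4000$, the empirical CLT holds if and only if this set is finite.

If only the halting state is distinguished, the empirical CLT holds exactly when the machine never halts. If all the other states are distinguished instead, it fails exactly when the machine never halts.
\cqfd

\subsection{Analytic maps}

The maps $A_1$, $A_2$ and $A_3$ send the graph of a polynomial $h$ onto the graphs of
\[
\tfrac12(h(2y)+1),\qquad\tfrac12(h(2y)-1),\qquad y\,h(2y).
\]
So a word $W$ in the letters $1,2,3$ sends the axis $z=0$ onto the graph of a polynomial $h_W$, whose degree is at most the length $|W|$.

\begin{lemma}\label{graph}
Every polynomial whose coefficients are dyadic rationals in $(-1,1)$ equals $h_W$ for some word $W$.
\end{lemma}

\noindent{\em Proof.~}
Let $h=\sum c_ky^k$ be such a polynomial. If $c_0\ne0$, its graph is the image under $A_1$ or $A_2$ of the graph of $2h(y/2)-\sgn c_0$. The latter polynomial is of the same kind, its degree is no larger, and its constant term has a smaller denominator. If $c_0=0$ and $h\ne0$, the graph of $h$ is the image under $A_3$ of the graph of $2h(y/2)/y$. This polynomial is of the same kind and has smaller degree. After finitely many steps we reach $0$.
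\cqfd

\medskip
The invariant measure of the maps $A_i$ thus charges a dense family of graphs. This allows a tower and category argument of the kind used for measurable sets in \cite{DurVol10}.

\medskip
\noindent{\em Proof of Theorem \ref{analytic}.~}
Let $\|g\|<1$, so that $|g|\le1$ and $|g'|\le1$ on $[0,1]$. If $u=z-g(y)\in[-4,4]$, then $|z|\le5$, and the second coordinate of $A_i(y,z)$ lies in $[-3,3]$. So the rectangle is invariant. The second component of $H_gA_iH_g^{-1}$ has partial derivatives bounded by $7/2$ in $y$ and by $1/2$ in $u$. Hence \eqref{contr} holds with $\rho=3/4$ for the norm $\max(14|y|,|u|)$.

Let $(Y_i,Z_i)$ be the stationary chain of the maps $A_i$. The chain in the theorem is $(Y_i,Z_i-g(Y_i))$. The variable $Y_i=\sum_{j\ge0}2^{-j-1}1_{\{\omega_{i-j}=0\}}$ is uniform on $[0,1]$, and $Y_{i-1}=2Y_i \bmod 1$ almost surely. Let $W_i$ be the word read since the last letter $0$. Then $Z_i=h_{W_i}(Y_i)$, and $|W_i|$ is a function of $Y_i$.

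Let $\U$ be the set of elements of the open unit ball that are not polynomials. It is a dense $G_\delta$ subset of the ball. For $g\in\U$, each $h_W-g$ is analytic and not constant. So the law of $Z_0-g(Y_0)$ has no atom, and $F$ is continuous. It also follows that
\[
\Delta_n(g)=n(F_n(1,0)-F(1,0))=\sum_{i=0}^{n-1}\bigl(1_{\{Z_i\le g(Y_i)\}}-\P(Z_0\le g(Y_0))\bigr)
\]
is a continuous function of $g\in\U$, with values in $L^1$.

Centered laws with finite support are dense among all laws on $\R$. Fix such a law $\mu$, a number $\eta>0$ and an integer $n_0$. Let $O$ be the set of $g\in\U$ such that, for some $n\ge n_0$, the law of $\Delta_n(g)/a_n$ is at Prokhorov distance less than $\eta$ from $\mu$. This set is open in $\U$. By Baire's theorem, applied to countably many triples $(\mu,\eta,n_0)$, it suffices to show that $O$ is dense. So we fix a polynomial $h$ with dyadic coefficients and $\|h\|<1$, and we show that it lies in the closure of $O$.

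For a Borel set $B\subset[0,1]$, put
\[
f_B(y,z)=1_{\{z<h(y)\}}+1_{\{z=h(y)\}}1_B(y).
\]
By Weierstrass's theorem, $B$ can be approximated in Lebesgue measure by sets $\{g_1\ge0\}$, where $g_1\in\mathcal E$ is a polynomial plus a small positive multiple of $e^{y/2}$. As $t\downarrow0$, the functions $h+tg_1$ eventually belong to $\U$, they tend to $h$, and $1_{\{z\le h(y)+tg_1(y)\}}$ tends pointwise to $f_{\{g_1\ge0\}}$. It is therefore enough to find, for each large $n$, a set $B$ and a variable $\xi$ of law $\mu$ such that
\begin{equation}\label{goal}
\Bigl\|\sum_{i=0}^{n-1}f_B(Y_i,Z_i)-c_n-a_n\xi\Bigr\|_1=O(\sqrt n)
\end{equation}
for some constant $c_n$. Indeed, $\E\xi=0$, so $c_n$ may then be replaced by the mean of the sum, and $\sqrt n=o(a_n)$.

Almost surely, $Z_i=h(Y_i)$ if and only if $h_{W_i}=h$. Define $\psi$ by $\psi(Y_i)=\P(h_{W_i}=h\mid|W_i|)$, and let $\bar\psi=\E\psi(Y_0)$. By Lemma \ref{graph}, $\bar\psi>0$. We write
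\begin{equation}\label{three}
f_B(Y_i,Z_i)=1_{\{Z_i<h(Y_i)\}}+\bigl(1_{\{h_{W_i}=h\}}-\psi(Y_i)\bigr)1_B(Y_i)+\psi(Y_i)1_B(Y_i).
\end{equation}

The last $k$ letters confine $Y_i$ to a closed dyadic interval of length $2^{-k}$. They determine the first term of \eqref{three}, unless $|W_i|\ge k$, or $h_{W_i}-h$ is a nonzero polynomial with a root in this interval. For a word $W$ of length $j<k$, at most $2(k+\deg h)$ intervals contain such a root. Each of them occurs together with $W_i=W$ with probability at most $3^{-j}2^{-k}$. The exceptional event thus has probability $O(k^22^{-k})$. So the covariances of the first term are summable, and its sum over $i<n$ has variance $O(n)$.

Given the positions of all the letters $0$, the second terms of \eqref{three} are centered, and those with indices $i<j$ are independent if a letter $0$ occurs in $(i,j]$. The second moment of their sum is therefore at most $\sum_{i,j<n}2^{-|i-j|}\le3n$, whatever $B$ is. Also, $\psi(Y_i)$ depends only on $|W_i|$, so its covariances decay geometrically and
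\begin{equation}\label{psi}
\Bigl\|\sum_{i=0}^{n-1}\psi(Y_i)-n\bar\psi\Bigr\|_2=O(\sqrt n).
\end{equation}

We now choose $B$. Let $I=[0,n^{-2}]$, and let $\tau$ be the last time $i\le0$ with $Y_i\in I$. The law of $Y_\tau$ has no atom. So there is a Borel map $\chi$ from $I$ to the support of $\mu$ such that $\xi=\chi(Y_\tau)$ has law $\mu$. We define $b_i\in\{0,1\}$ recursively. At each time $i$ with $Y_i\in I$, first set
\[
R=0,\qquad\pi=\frac12+\frac{a_n\chi(Y_i)}{n\bar\psi}.
\]
For large $n$ we have $\pi\in[0,1]$, since $a_n=o(n)$. Then, at every time $i$, put $b_i=1$ if $R\le0$ and $b_i=0$ otherwise, and add $\psi(Y_i)(b_i-\pi)$ to $R$. The number $R$ always stays in $[-1,1]$. The value $b_i$ is a fixed function of $Y_i,Y_{i-1},\dots$, hence of $Y_i$. So $b_i=1_B(Y_i)$ for a Borel set $B$.

With probability at least $1-1/n$, none of $Y_1,\dots,Y_{n-1}$ lies in $I$. In that case
\[
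\Bigl|\sum_{i=0}^{n-1}\psi(Y_i)1_B(Y_i)-\Bigl(\frac12+\frac{a_n\xi}{n\bar\psi}\Bigr)\sum_{i=0}^{n-1}\psi(Y_i)\Bigr|\le2 .
\]
The left side is always at most $n$. By \eqref{psi}, the sum of the third terms of \eqref{three} is thus within $O(\sqrt n)$ of $n\bar\psi/2+a_n\xi$ in $L^1$. This proves \eqref{goal}.
\cqfd

\end{document}
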